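\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal convergence rates of physics-informed neural networks\\ for the most probable transition pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most probable transition pathway of a stochastic dynamical system minimizes an action functional. It can be computed by training a physics-informed neural network (PINN) on the Euler-Lagrange equation. With $m$ random residual points, Chen, Duan, Hu and Li bounded the expected loss of the trained network by $\mathcal O(m^{-\alpha})$, $\alpha\le 1$, for globally Lipschitz equations. In this paper, the rate is improved to $m^{-2s}$ for equations of any local H\"older smoothness $s$, and to $e^{-cm}$ for analytic equations. Then we add a small action term to the loss and prove that the network converges to the set of global minimizers of the action. For analytic drifts this convergence is exponential, even when the minimizers are degenerate or not unique. Lower bounds of the same orders hold for near-minimizers of every nonnegative objective that samples the drift at $m$ states of the trial path, over any trial class. Finally, the hypotheses are verified for the double-well, gene regulation and Maier-Stein systems.
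\end{abstract}

\noindent\textbf{Keywords:} physics-informed neural networks; most probable transition pathway; Euler-Lagrange equation; exponential convergence; sampling inequality

\section{Introduction}

Noise can carry a dynamical system from one metastable state to another. The Onsager-Machlup theory \cite{durr} and the Freidlin-Wentzell theory \cite{fw} measure the likelihood of such a transition by an action functional, whose global minimizers are the most probable transition pathways. Each of them solves a two-point boundary value problem for the Euler-Lagrange equation. This problem is nonlinear. It may have several solutions, some of which do not minimize the action, and its linearization is singular at bifurcation points.

One family of numerical methods minimizes the action directly. It includes the minimum action method \cite{mam} and its geometric version \cite{gmam}. Wan, Yu and Zhai \cite{wan} analyzed a finite element discretization, and Hong, Jin and Sheng \cite{hong} analyzed a finite difference discretization. Chen, Duan, Hu and Li \cite{chen} instead applied physics-informed neural networks (PINNs) \cite{raissi} to the Euler-Lagrange equation, with the H\"older regularization of Shin, Darbon and Karniadakis \cite{shin}. Their main theorem says that $m$ independent residual points give an expected loss $\mathcal O(m^{-\alpha})$, where $\alpha\in(0,1]$ is the H\"older exponent. It assumes that sufficiently accurate networks exist. It also requires a globally Lipschitz equation, which excludes two of their three examples. It gives no bound for the distance to a most probable transition pathway.

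The analysis of PINNs has advanced since then. For linear elliptic equations, Lu et al.\ \cite{lu} obtained minimax rates with noisy data, Bonito et al.\ \cite{bonito} obtained optimal rates on grids, and Ling, Ma and Sun \cite{ling} obtained algebraic $H^2$ rates for tanh networks on quasi-uniform points. For nonlinear equations, Doum\`eche, Biau and Boyer \cite{doumeche} proved that ridge regularization makes the loss consistent. Mukherjee et al.\ \cite{mukherjee} proved convergence when the solution is unique, and bounded the error by the fill distance when a stability estimate is available. Batlle et al.\ \cite{batlle} proved fill distance rates for kernel collocation, also under a stability assumption. The fill distance of random points is of order $(\log m)/m$, so estimates of this kind lose a logarithm. Krieg and Sonnleitner \cite{krieg} removed this loss for the recovery of a function from its values, and left the corresponding sampling inequalities for future work.

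In this paper, we determine the optimal rates for the problem of \cite{chen}, without global Lipschitz, uniqueness or stability assumptions. If the equation has local H\"older smoothness $s>0$, the expected loss is
\[
\mathcal O\big(m^{-2s}+(u/m)^{2s+1}\big)\quad\text{with probability at least }1-e^{-u}.
\]
If the equation is analytic, both the expected loss and the failure probability are $\mathcal O(e^{-cm})$. For rational equations, which include all examples of \cite{chen}, the exponential rate is reached with the original H\"older regularizer. The required networks are constructed in the proof.

We then pass from the loss to the pathway. The residual cannot distinguish a minimizer from another critical point, so we add a small action term to the objective. Hiruta, Yasuda and Ishimoto \cite{hiruta} used a combination of residual and action in computations. We prove that, with a suitable weight, such a term selects the global minimizers and preserves the rates above. For analytic drifts, the networks converge exponentially to the set of most probable transition pathways, with no nondegeneracy condition. We also show that no other network class, regularizer or weighting gives better orders. This does not follow from complexity bounds such as those of Kacewicz \cite{kacewicz}, which count evaluations of the equation, because training may evaluate the drift at arbitrarily many states. To our knowledge, the exponential convergence to the most probable transition pathways and these lower bounds are new. As in \cite{chen}, the results concern minimizers or near-minimizers of the objective, and not the optimizer used to find them.

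Section 2 recalls the action functionals and fixes the network classes. Section 3 states the upper bounds, the convergence of the pathways and the lower bounds. Section 4 applies them to three systems, and Section 5 concludes. The proofs are collected in the appendices.

\section{Mathematical setup}

We study transitions from $x_0$ to $x_T$ in a fixed time $T$ for the system
\begin{equation}
dX(t)=f(X(t))\,dt+\varepsilon\sigma\,dW(t),\qquad X(t)\in\R^d,
\end{equation}
where $W$ is a Brownian motion, $\varepsilon>0$, and $\sigma$ is a constant matrix with $\sigma\sigma^T$ invertible.

\subsection{Action functionals}

Put $(A,\iota)=(\varepsilon^2\sigma\sigma^T,1)$ in the Onsager-Machlup framework and $(A,\iota)=(\sigma\sigma^T,0)$ in the Freidlin-Wentzell framework. Let $f\in C^{1+\iota}$. Both actions have the form
\begin{equation}
S(z)=\int_0^T\cL(z,\dot z)\,dt,\qquad
\cL(x,v)=\frac12(v-f(x))^TA^{-1}(v-f(x))+\frac{\iota}{2}\nabla\cdot f(x).
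\end{equation}
A path $z\in H^1(0,T;\R^d)$ is admissible if $z(0)=x_0$ and $z(T)=x_T$. We write $S_*$ for the infimum of $S$ over admissible paths and $\cM$ for the set of admissible paths that attain it. The elements of $\cM$ are the most probable transition pathways.

\subsection{Euler-Lagrange equation and the shooting map}

Every $z\in\cM$ is a $C^2$ solution of
\begin{equation}\label{EL}
\ddot z=g(z,\dot z),\qquad z(0)=x_0,\quad z(T)=x_T,
\end{equation}
where
\[
g(x,v)=Df(x)v-A\,Df(x)^TA^{-1}(v-f(x))+\frac{\iota}{2}A\nabla(\nabla\cdot f)(x).
\]
Indeed, the first variation shows that $A^{-1}(\dot z-f(z))$ is a primitive of $\partial_x\cL(z,\dot z)$. Hence $\dot z$ is continuous, and then continuously differentiable.

When $g$ is locally Lipschitz, let $z_v$ solve $\ddot z=g(z,\dot z)$ with $z(0)=x_0$ and $\dot z(0)=v$. The set $\mathcal D$ of velocities for which $z_v$ exists on $[0,T]$ is open, and the shooting map $\Phi(v)=z_v(T)$ is locally Lipschitz on $\mathcal D$. We call a solution $z$ of \eqref{EL} \emph{nondegenerate} if $\Phi$ has an invertible derivative at $\dot z(0)$.

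\subsection{Neural networks}

Fix a depth $L\ge2$. A network is a function $h=h^L:\R\to\R^d$ given by
\[
h^1(t)=w^1t+b^1,\qquad h^j(t)=w^j\tanh(h^{j-1}(t))+b^j,\quad 2\le j\le L.
\]
For each $m$, choose any hidden widths such that the last hidden layer has at least $m$ neurons. Let $\cH_m$ be the class of all networks with these widths. Let $\cH_m(W_0,B)$ be the subclass with
\[
\|w^j\|_\infty\le W_0\quad(j<L),\qquad \|w^L\|_\infty+\|b^L\|_\infty\le B,
\]
where $\|w\|_\infty$ is the largest absolute row sum of $w$.

\section{Methodology}

We write $\|\cdot\|$ for the Euclidean norm. For $s>0$, let $s=k+\alpha$ with an integer $k\ge0$ and $\alpha\in(0,1]$. Then $\cC^s$ denotes the H\"older space $C^{k,\alpha}$, with norm $\sum_{j=0}^k\|h^{(j)}\|_\infty+[h^{(k)}]_\alpha$, where $[\cdot]_\alpha$ is the H\"older seminorm. Let $U_a=\{t\in\mathbb C:\dist(t,[0,T])<a\}$. Positive constants $c,C$ may change from line to line. They never depend on $m$, the widths, the residual points or the confidence parameter $u$.

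\subsection{Convergence of the expected loss}

\begin{Assu}\label{as1}
The residual points $t_1,\dots,t_m$ are independent samples from a probability distribution $\mu$ on $(0,T)$ whose density satisfies $0<\rho_-\le\rho\le\rho_+<\infty$.
\end{Assu}

This condition follows from Assumption 1 of \cite{chen}. Let $r_h=\ddot h-g(h,\dot h)$ be the residual, and fix $\lambda_r,\lambda_b>0$. The expected and empirical losses are those of \cite{chen}:
\begin{align*}
\Loss(h)&=\lambda_r\int_0^T\|r_h\|^2d\mu+\frac{\lambda_b}{2}\big(\|h(0)-x_0\|^2+\|h(T)-x_T\|^2\big),\\
\Loss_m(h)&=\frac{\lambda_r}{m}\sum_{j=1}^m\|r_h(t_j)\|^2+\frac{\lambda_b}{2}\big(\|h(0)-x_0\|^2+\|h(T)-x_T\|^2\big).
\end{align*}
Our first result controls a residual by its values at the sample. Put
\[
E_s(m,u)=m^{-2s}+(u/m)^{2s+1}.
\]

\begin{thm}\label{t1}
Let Assumption \ref{as1} hold.

(i) Let $s>0$ and $u\ge1$. With probability at least $1-e^{-u}$, every $h\in C^2$ with $r_h\in\cC^s$ satisfies
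\begin{equation}\label{samp1}
\Loss(h)\le C\big(\Loss_m(h)+\lambda_rE_s(m,u)\|r_h\|_{\cC^s}^2\big).
\end{equation}
The event does not depend on $g$, and $C$ depends only on $s,T,\rho_\pm$.

(ii) Let $a,b>0$. There are $c,C$, depending only on $a,b,T,\rho_-$, such that the following holds for each integer $1\le n\le cm$. With probability at least $1-Ce^{-cm}$, every $r:[0,T]\to\R^d$ with a bounded holomorphic extension to $U_a$ satisfies
\begin{equation}\label{samp2}
\max_{[0,T]}\|r\|\le e^{4n}\max_{j\le m}\|r(t_j)\|+e^{-bn}\sup_{U_a}\|r\|.
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{p1}.
\end{proof}

\begin{rem}
(i) Theorem 3.1 of \cite{chen} has a factor $m^{1/2}$ in front of the empirical loss and a remainder of order $m^{-\alpha}$. Inequality \eqref{samp1} therefore improves their main theorem for their own estimator. Under their hypotheses, the minimizer has $\Loss_m(h_m)=\mathcal O(m^{-\alpha-1/2})$ and bounded $\|r_{h_m}\|_{\cC^\alpha}$. Taking $u=2\sqrt m$ gives $\Loss(h_m)=\mathcal O(m^{-2\alpha}+m^{-\alpha-1/2})$. For $m\ge4$, the failure probability $e^{-2\sqrt m}$ is below their bound $\sqrt m(1-1/\sqrt m)^m$.

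(ii) The dependence on $u$ is sharp for $1\le u\le m$. Take $d=1$, $g=0$ and $\ell=u/(4\rho_+m)$. The interval $(0,\ell)$ contains no residual point with probability at least $e^{-u/2}$. Add $\ell^{s+2}\varphi(t/\ell)$ to the straight path, where $0\ne\varphi\in C_c^\infty(0,1)$. On that event, the resulting $h$ has $\Loss_m(h)=0$, $\|r_h\|_{\cC^s}\le C$ and $\Loss(h)\ge c\ell^{2s+1}$.
\end{rem}

We now define the training objective. We use the regularizers
\[
R_s(h)=\sum_{j=0}^{k+2}[h^{(j)}]_\alpha,\qquad
R_{\rm an}(h)=\sup_{j\ge1}\big(\|h^{(j)}\|_\infty/j!\big)^{1/j},
\]
with norms taken on $[0,T]$. For $s=\alpha\le1$, $R_\alpha$ is the regularizer of \cite{chen}. Let $\ell_j$ be the length of the Voronoi cell of $t_j$ in $[0,T]$, and let $S_m(h)=\sum_j\ell_j\cL(h(t_j),\dot h(t_j))$ be the empirical action. For a regularizer $R$ and a constant $\beta\ge0$, set
\begin{equation}\label{obj}
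J_m(h)=\Loss_m(h)+\lambda_m\big(R(h)+\beta e^{S_m(h)}\big).
\end{equation}
The exponential keeps $J_m$ nonnegative, although the Onsager-Machlup Lagrangian need not be bounded below. A \emph{$\tau$-minimizer} of a functional is an element whose value exceeds the infimum by at most $\tau$. We consider three cases.
\begin{itemize}
\item[] \textbf{Case I.} The function $g$ is of class $\cC^s$ on bounded sets. We take $R=R_s$ and $\lambda_m=m^{-2s}$, and minimize over $\cH_m$.
\item[] \textbf{Case II.} The function $g$ is real analytic. We take $R=R_{\rm an}$ and $\lambda_m=e^{-\kappa m}$, and minimize over $\cH_m$.
\item[] \textbf{Case III.} We have $g=G_1/G_0$ with polynomials $G_0,G_1$, where $G_0$ is scalar and has no real zero. We take $R=R_\alpha$ with any $\alpha\in(0,1]$ and $\lambda_m=e^{-\kappa m}$, and minimize over $\cH_m(W_0,e^{p\kappa m})$. Here $W_0\ge1$ and $p\ge p_0$, where $p_0$ depends only on problem \eqref{EL} and on $L$.
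\end{itemize}

\begin{thm}\label{t2}
Let Assumption \ref{as1} hold, let \eqref{EL} have at least one solution, and fix $\beta\ge0$.

(i) In Case I, for each $u\ge1$, with probability at least $1-e^{-u}$, every $\lambda_m$-minimizer $h_m$ of $J_m$ satisfies
\[
\Loss(h_m)\le C\big(m^{-2s}+(u/m)^{2s+1}\big).
\]

(ii) In Cases II and III, there is $\kappa_0>0$ such that the following holds for each fixed $\kappa\in(0,\kappa_0]$. With probability at least $1-Ce^{-cm}$, every $\lambda_m$-minimizer $h_m$ of $J_m$ satisfies
\[
\Loss(h_m)\le Ce^{-\kappa m/2}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{p2}.
\end{proof}

\begin{rem}
If $g$ is a polynomial, the proof for Case III also works with $R=0$ and $\beta=0$. The plain empirical loss, minimized over $\cH_m(W_0,e^{p\kappa m})$, then gives an exponentially small expected loss.
\end{rem}

\subsection{Convergence to the most probable transition pathway}

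To speak about minimizers of the action, we need a coercivity condition. Section 4 gives a simple criterion for it.

\begin{Assu}\label{as2}
The function $g$ is locally Lipschitz. For every $\ell\in\R$, the admissible paths with $S(z)\le\ell$ are uniformly bounded.
\end{Assu}

\begin{thm}\label{t3}
Let Assumptions \ref{as1} and \ref{as2} hold. Then $\cM\neq\emptyset$. Suppose in addition that
\begin{itemize}
\item[(a)] every element of $\cM$ is nondegenerate, or
\item[(b)] $f$ is real analytic.
\end{itemize}
In each of Cases I--III, there are $\beta_0>0$ and $\theta\in(0,1]$, with $\theta=1$ under (a), such that the following holds. Fix $\beta\ge\beta_0$ and, in Cases II and III, $\kappa\in(0,\kappa_0]$. With probability at least $1-Ce^{-cm}$, every $\lambda_m$-minimizer $h_m$ of $J_m$ satisfies
\begin{equation}\label{path}
\dist_{H^2}(h_m,\cM)\le C\Loss(h_m)^{\theta/2}.
\end{equation}
In particular, $\dist_{H^2}(h_m,\cM)\le Ce^{-\theta\kappa m/4}$ with probability at least $1-Ce^{-cm}$ in Cases II and III. For fixed $f,x_0,T$, condition (a) can fail only for $x_T$ in a Lebesgue null set.
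\end{thm}
\begin{proof}
See Appendix \ref{p3}.
\end{proof}

\begin{rem}
(i) In Case I under (a), the $H^2$ error is at most $C(m^{-s}+(u/m)^{s+1/2})$ with probability at least $1-e^{-u}-Ce^{-cm}$.

(ii) The conclusion fails without the action term. Consider the Freidlin-Wentzell action with $A=1$, $f(x)=x-x^3$ and $x_0=x_T=1/\sqrt3$. Since $f'(x_0)=0$, the constant path solves \eqref{EL}. For $\beta=0$ it has $J_m=0$, so it is an exact minimizer for every sample. Its action is $2T/27$. A path that moves to $1$ in unit time, rests there and returns in unit time has action bounded independently of $T$. Hence the constant path is not in $\cM$ for large $T$.
\end{rem}

\subsection{Optimality of the rates}

The lower bounds already hold for scalar gradient systems. In this subsection we take $d=T=A=1$, $\iota=0$, $x_0=0$ and $x_T=1$, so that $g=ff'$. We perturb the drift
\[
f_0(x)=-\tfrac1{10}\sin 2\pi x,
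\]
for which $0$ and $1$ are stable equilibria. All perturbations below preserve this property. We write $\Loss^f$ for the expected loss belonging to $f$.

Fix an integer $\nu\ge1$ and arbitrary points $t_1,\dots,t_m\in[0,1]$. A \emph{collocation scheme} is a nonempty set $\cH\subset C^2[0,1]$ with functionals $J^f:\cH\to[0,\infty)$, one for each smooth $f$, such that $J^f(h)$ depends on $f$ only through
\[
f^{(i)}(h(t_j)),\qquad 0\le i\le\nu,\quad 1\le j\le m.
\]
The dependence on $h$ and on these numbers is arbitrary. The objective \eqref{obj} is an example.

\begin{thm}\label{t4}
Let $0<\delta\le1/100$. The constants below do not depend on the points, the scheme or $\tau$.

(i) Let $s>0$. For each $m$ there is a finite family $\mathcal F_m$ of smooth drifts with $\|f-f_0\|_{\cC^{s+1}(\R)}\le\delta$ that has the following property. For all points, all collocation schemes and all $\tau>0$, at least a fraction $1-e^{-2m}$ of the drifts $f\in\mathcal F_m$ admit a $\tau$-minimizer $h$ of $J^f$ with
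\[
\Loss^f(h)\ge c\,m^{-2s}.
\]

(ii) Let $\Lambda>0$. Take any points, any collocation scheme and any $\tau>0$ with $\tau\ge e^{-\Lambda m}\inf J^{f_0}$. Then there are an entire drift $f$, with $|f-f_0|\le\delta$ on $\{|\operatorname{Im}x|\le1\}$, and a $\tau$-minimizer $h$ of $J^f$ such that
\[
\Loss^f(h)\ge e^{-Cm}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{p4}.
\end{proof}

\begin{rem}
For these drifts $|g|\le1/16$, so \eqref{EL} has a solution, and all solutions are uniformly bounded in $C^2$. Moreover, $g$ is uniformly bounded in $\cC^s$ in part (i), and on a complex strip in part (ii). The constants and events in Cases I and II of Theorem \ref{t2} are therefore uniform over these families. The tolerance $\tau=\lambda_m$ is allowed in part (ii), since $\inf J_m\le C\lambda_m$. Thus the order $m^{-2s}$ is optimal, and the exponential order is optimal up to the constant in the exponent. For $s\ge1$ and in part (ii), we also have $\Loss^f(h)\le C\dist_{H^2}(h,\cM)^2$. The lower bounds then carry over to the $H^2$ error of the pathway.
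\end{rem}

\section{Examples}

We apply the theorems to the three systems computed in \cite{chen}. Here $A=\sigma^2I$ with a scalar noise intensity $\sigma>0$, and $T,x_0,x_T$ are arbitrary. Appendix \ref{pB} shows that Assumption \ref{as2} holds for a smooth drift if, for some $\vartheta\in[0,1)$ and all $z\in\R^d$,
\begin{equation}\label{coer}
z\cdot f(z)\le C(1+\|z\|^2),\qquad
\iota\sigma^2\nabla\cdot f(z)-\vartheta\big(2z\cdot f(z)+\|z\|^2\big)\ge-C.
\end{equation}
In the Freidlin-Wentzell framework, the second condition holds with $\vartheta=0$. Each drift below satisfies the first condition and is rational without real poles. So once the second condition is checked, Case III and condition (b) apply, and the networks converge exponentially to $\cM$ in $H^2$.

\subsection{Stochastic double-well system}

Let $f(x)=x-x^3$. Then $g$ is a polynomial of degree five, which is not globally Lipschitz. With $\iota=1$ and $\vartheta=1/2$, the second expression in \eqref{coer} equals $x^4-\frac32x^2+\sigma^2(1-3x^2)$, which is bounded below. Exponential convergence holds in both frameworks for every $\sigma$.

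\subsection{Stochastic gene regulation model}

Let $f(x)=k_fx^2/(x^2+K_d)-k_dx+R_{bas}$ with positive parameters. Since $f'$ is bounded, \eqref{coer} holds with $\vartheta=0$. Again exponential convergence holds in both frameworks for every $\sigma$.

\subsection{Stochastic Maier-Stein system}

Let $f(x,y)=(x-x^3-\gamma xy^2,\,-(1+x^2)y)$ with $\gamma>0$. With $\iota=1$ and $\vartheta=\gamma\sigma^2$, the second expression in \eqref{coer} equals
\[
2\vartheta x^4-(4\sigma^2+3\vartheta)x^2+2\vartheta(\gamma+1)x^2y^2,
\]
which is bounded below. Exponential convergence therefore holds for $\gamma\sigma^2<1$ in the Onsager-Machlup framework, and for every $\gamma$ in the Freidlin-Wentzell framework. The most probable pathway of this system bifurcates as $\gamma$ increases \cite{maier}. Theorem \ref{t3} covers the parameters at and beyond the bifurcation.

\section{Conclusion}

We have found the optimal convergence orders of PINNs for the Euler-Lagrange equation with random residual points. The expected loss is of order $m^{-2s}$ for equations of smoothness $s$, and it is exponentially small for analytic equations. A small action term makes the networks converge to the most probable transition pathways themselves.

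Some questions remain open. The thresholds $\beta_0,\kappa_0,p_0$ and the exponent $\theta$ depend on the problem, and we have not tracked their dependence on $T$. The best constant in the exponential rate is not determined. We also give no guarantee that a particular optimizer reaches the tolerance $\lambda_m$.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

For part (i), we adapt the scale of the argument to the local density of the points, an idea taken from Krieg and Sonnleitner \cite{krieg}. To handle equal weights and obtain the tail in $u$, we count the points at every scale.

Let $q=2k+1$, and cut each half-open dyadic subinterval $I$ of $[0,T)$ into $q$ equal parts. A part $P$ is \emph{deficient} if it contains fewer than $\rho_-m|P|/2$ residual points. We call $I$ \emph{bad} if it has a deficient part, and \emph{good} otherwise.

\begin{lem}\label{lbad}
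For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sum_{I\ \mathrm{bad}}|I|^{2s+1}\le CE_s(m,u).
\]
\end{lem}
\begin{proof}
For $i\ge0$, let $N_i$ be the number of bad intervals of length $T2^{-i}$, and put $y_i=\rho_-Tm2^{-i}/(16q)$. Choose $n$ intervals of this length and one part in each. If all chosen parts are deficient, their union $F$ contains fewer than $\rho_-m|F|/2$ points. By the Chernoff bound, this has probability at most $e^{-\rho_-m|F|/8}=e^{-2ny_i}$. Hence
\[
\mathbb P(N_i\ge n)\le\binom{2^i}{n}q^ne^{-2ny_i}\le\Big(\frac{eq2^ie^{-y_i}}{n}\Big)^ne^{-ny_i}.
\]
Set $u_i=y_i$ if $y_i\ge u$, and $u_i=u(u/y_i)^s$ if $y_i<u$. It follows that
\[
\mathbb P\big(N_i\ge\max\{eq2^ie^{-y_i},\,u_i/y_i\}\big)\le e^{-u_i}.
\]
Since the $y_i$ form a geometric sequence and $u\ge1$,
\[
\sum_ie^{-u_i}\le\sum_{j\ge0}\big(e^{-2^ju}+e^{-2^{js}u}\big)\le C_0e^{-u}.
\]
Suppose that none of these exceptional events occurs. If $y_i\ge u$, then $u_i/y_i=1$, so the integer $N_i$ is at most $eq2^ie^{-y_i}$. Therefore
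\[
\sum_iN_i(T2^{-i})^{2s+1}
\le\frac{C}{m^{2s}}\sum_iy_i^{2s}e^{-y_i}+\frac{C}{m^{2s+1}}\sum_{y_i<u}u^{1+s}y_i^{s}
\le CE_s(m,u).
\]
Replacing $u$ by $u+\log C_0\le Cu$ proves the lemma.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t1}(i).}
We work on the event of Lemma \ref{lbad} and write $r=r_h$. If $[0,T)$ is bad, then $E_s(m,u)\ge c$ and \eqref{samp1} is trivial. So assume that it is good.

Let $I$ be good. In each of its $k+1$ odd-numbered parts, choose a residual point $\xi_i$ at which $\|r\|$ is smallest. Then
\[
\|r(\xi_i)\|^2\le\frac{2q}{\rho_-m|I|}\sum_{t_j\in I}\|r(t_j)\|^2.
\]
These points are $|I|/q$ apart, so their Lagrange basis polynomials are bounded by $q^k$ on $I$. On $I$, the function $r$ differs from a Taylor polynomial of degree $k$ by at most $|I|^s\|r\|_{\cC^s}$. Expanding that polynomial in the Lagrange basis gives
\begin{equation}\label{local}
\int_I\|r\|^2dt\le\frac Cm\sum_{t_j\in I}\|r(t_j)\|^2+C|I|^{2s+1}\|r\|_{\cC^s}^2.
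\end{equation}
Starting from $[0,T)$, bisect an interval whenever both of its halves are good. Each good interval contains a residual point, so the procedure stops. It produces a partition into good intervals, each of which has a bad half. By Lemma \ref{lbad}, the sum of $|I|^{2s+1}$ over the partition is at most $CE_s(m,u)$. Summing \eqref{local} and using $\rho\le\rho_+$ gives \eqref{samp1}, because the two losses have the same boundary terms. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t1}(ii).}
Divide $[0,T]$ into $N=\lceil Te^b/a\rceil$ intervals of equal length $\ell\le ae^{-b}$, and put $c=\rho_-\ell/12$. Divide each interval into $4n$ equal cells. The probability that some interval has at least $2n$ empty cells is at most
\[
N2^{4n}e^{-\rho_-\ell m/2}\le Ne^{-3cm}.
\]
Outside this event, fix an interval and take one residual point from every second occupied cell. This gives $\xi_1<\dots<\xi_n$ with $|\xi_i-\xi_j|\ge|i-j|\ell/(4n)$. Since $(n-1)!\ge(n/e)^{n-1}$, the Lebesgue constant of these points on the interval is at most
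\[
\sum_{i=1}^n\frac{(4n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^{n-1}\le e^{4n}.
\]
Interpolate $v\cdot r$ at these points, where $v\in\R^d$ is a unit vector. By Cauchy's estimate, the interpolation error on the interval is at most
\[
\frac{\ell^n}{n!}\max_{[0,T]}\|r^{(n)}\|\le(\ell/a)^n\sup_{U_a}\|r\|\le e^{-bn}\sup_{U_a}\|r\|.
\]
Taking the supremum over $v$ and over the intervals proves \eqref{samp2}. \qed

\subsection{Proof of Theorem \ref{t2}}\label{p2}

Approximation rates of the following kind go back to Mhaskar \cite{mhaskar}. We give a direct construction because we must also control the regularizers and the weights.

\begin{lem}\label{lapp}
Let $z:[0,T]\to\R^d$. There are networks $z_n$, with $z_n\in\cH_m$ whenever $1\le n\le m$, that have the following properties.

(i) If $z\in\cC^{s+2}$, then $\|z_n\|_{\cC^{s+2}}\le C$ and $\|z_n^{(j)}-z^{(j)}\|_\infty\le Cn^{j-s-2}$ for $j=0,1,2$.

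(ii) If $z$ is real analytic on $[0,T]$, they can be chosen so that $z_n\in\cH_m(1,e^{\Gamma n})$ and $\sup_{U_a}\|z_n-z\|\le Ce^{-\gamma_0n}$, with $z_n$ and $z$ holomorphic and bounded on $U_a$.

The positive constants $C,a,\gamma_0,\Gamma$ do not depend on $n$.
\end{lem}
\begin{proof}
Let $y(t)$ be the $(L-1)$-fold composition of $\tanh$. It is an analytic diffeomorphism of $[0,T]$ onto a compact interval $Y\subset[0,1)$. Put $\zeta=z\circ y^{-1}$.

Use one neuron, with weight $1$ and bias $0$, in each hidden layer before the last. In the last hidden layer, use $n$ neurons with weight $1$ and biases $\operatorname{artanh}\chi_i$, where the $\chi_i\in(0,1/2]$ are distinct. Set all other hidden parameters to zero. By the addition formula, these $n$ neurons output $(y+\chi_i)/(1+\chi_iy)$. Let $Q(y)=\prod_{i=1}^n(1+\chi_iy)$. For every $\R^d$-valued polynomial $P$ of degree at most $n$, partial fractions give
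\begin{equation}\label{pf}
\frac{P(y)}{Q(y)}=w_0+\sum_{i=1}^nw_i\frac{y+\chi_i}{1+\chi_iy},\qquad
w_i=\frac{P(-1/\chi_i)}{(\chi_i-1/\chi_i)\prod_{j\ne i}(1-\chi_j/\chi_i)}\quad(i\ge1).
\end{equation}
So $z_n=(P/Q)\circ y$ is a network. It remains to choose $P$ and the $\chi_i$.

(i) We may assume $n\ge k+6$. Extend $\zeta$ to a compactly supported function in $\cC^{s+2}(\R)$. Let $\phi$ have a smooth, real, even Fourier transform that is supported in $[-1,1]$ and equals $1$ near $0$. Put $N=n/6$ and $\zeta_N=\zeta*(N\phi(N\cdot))$. Then $\|\zeta_N\|_{\cC^{s+2}}\le C$. The moments of $\phi$ of positive order vanish, so Taylor's formula gives $\|\zeta_N^{(j)}-\zeta^{(j)}\|_\infty\le Cn^{j-s-2}$ for $j\le2$. Bernstein's inequality gives $\|\zeta_N^{(n+1)}\|_\infty\le CN^{n+1}$.

Let $P$ be the Taylor polynomial of $\zeta_N$ at $0$ of degree $n$. For $j\le k+3$,
\[
\max_Y\|P^{(j)}-\zeta_N^{(j)}\|\le\frac{CN^{n+1}}{(n+1-j)!}\le C(n+1)^j(e/6)^{n+1}\le C2^{-n}.
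\]
Choose the $\chi_i$ so small that $\|P/Q-P\|_{C^{k+3}(Y)}\le2^{-n}$. Composing with $y$ proves (i).

(ii) Choose $\varrho>1$ such that the Bernstein ellipse $\mathcal E_\varrho$ of $Y$ lies in the unit disc and $\zeta$ is holomorphic and bounded on it. Put $\delta_0=\min\{1/4,(\log\varrho)/24\}$ and $\chi_i=\delta_0(1+i/n)$. Then $e^{-4\delta_0n}\le|Q|\le e^{2\delta_0n}$ on the unit disc. The $j$th Chebyshev coefficient of $\zeta Q$ on $Y$ is thus at most $Ce^{2\delta_0n}\varrho^{-j}$. Let $P$ be the partial sum of degree $n$ of this Chebyshev series. The $j$th Chebyshev polynomial is bounded by $\varrho^{j/2}$ on $\mathcal E_{\sqrt\varrho}$, so on this ellipse
\[
\|P/Q-\zeta\|\le Ce^{6\delta_0n}\varrho^{-n/2}\le C\varrho^{-n/4}.
\]
This gives the error bound, with $\gamma_0=\frac14\log\varrho$ and $a$ so small that $y$ maps $U_a$ holomorphically into $\mathcal E_{\sqrt\varrho}$.

The bound on the Chebyshev coefficients also gives $\|P\|\le C^n$ on $\{|y|\le1/\delta_0\}$. Furthermore, $|\chi_i-1/\chi_i|\ge1$ and
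\[
\prod_{j\ne i}|1-\chi_j/\chi_i|\ge\frac{(i-1)!\,(n-i)!}{(2n)^{n-1}}\ge(4e)^{1-n}.
\]
By \eqref{pf} and $w_0=P(0)-\sum_{i\ge1}\chi_iw_i$, we get $\sum_{i=0}^n\|w_i\|\le e^{\Gamma n}$ for some $\Gamma$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t2}.}
\emph{Step 1: a comparison network.} Let $z$ solve \eqref{EL}. In Case I, repeated use of the equation gives $z\in\cC^{s+2}$. Let $z_m^*$ be the network of Lemma \ref{lapp}(i) with $n=m$. Its residual is uniformly bounded by
\[
Cm^{-s}+Cm^{-(s+1)\min\{s,1\}}\le Cm^{-s}.
\]
In Cases II and III, $z$ is analytic. For $\kappa\le\gamma_0$, let $z_m^*$ be the network of Lemma \ref{lapp}(ii) with $n=\lceil\kappa m/(2\gamma_0)\rceil\le m$. With $p_0=\Gamma/\gamma_0$, it lies in $\cH_m(W_0,e^{p\kappa m})$ once $m\ge2\gamma_0/\kappa$. In part (ii) we may assume that $m$ is large, by increasing the constant in the probability bound.

In all cases, using Cauchy's estimates in Cases II and III, we obtain
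\begin{equation}\label{comp}
\Loss_m(z_m^*)\le K\lambda_m,\qquad R(z_m^*)+\|z_m^*\|_{C^2}\le K,\qquad\|z_m^*-z\|_{C^2}\to0.
\end{equation}
Here $K$ does not depend on $m,\beta,\kappa$ or the sample. Since $J_m(h_m)\le J_m(z_m^*)+\lambda_m$,
\begin{equation}\label{basic}
\lambda_m^{-1}\Loss_m(h_m)+R(h_m)+\beta e^{S_m(h_m)}\le2K+1+\beta e^{S_m(z_m^*)}\le M,
\end{equation}
where $M\ge1$ does not depend on $m,\kappa$ or the sample.

\emph{Step 2: a priori bounds and Case I.} The boundary term in \eqref{basic} bounds $h_m(0)$. If $R=R_s$, then \eqref{basic} also bounds the oscillation of $h_m^{(j)}$ for $j\le k+2$. For $j\ge1$, the mean of $h_m^{(j)}$ is $(h_m^{(j-1)}(T)-h_m^{(j-1)}(0))/T$, so it is bounded as well. Hence $\|h_m\|_{\cC^{s+2}}\le C$. If $R=R_{\rm an}$, the derivatives are bounded directly. In all three cases,
\begin{equation}\label{C2}
\|h_m\|_{C^2}\le C.
\end{equation}
In Case I it follows that $\|r_{h_m}\|_{\cC^s}\le C$. Part (i) now follows from \eqref{samp1} and \eqref{basic}.

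\emph{Step 3: holomorphic extension.} In Cases II and III we construct a function $\tilde r$, holomorphic on some $U_a$, with
\begin{equation}\label{hol}
c\|r_{h_m}\|\le\|\tilde r\|\le C\|r_{h_m}\|\ \text{ on }[0,T],\qquad\sup_{U_a}\|\tilde r\|\le Ce^{D\kappa m},
\end{equation}
where $a>0$ and $D\ge0$ do not depend on $m$, $\kappa$ or $h_m$.

In Case II, we have $\|h_m^{(j)}\|_\infty\le M^jj!$ for $j\ge1$. So $h_m$ extends holomorphically to $U_{1/M}$, and $h_m,\dot h_m,\ddot h_m$ are bounded by $C$ on $U_{1/(4M)}$. For $a\le1/(4M)$, the image of $U_a$ under $(h_m,\dot h_m)$ lies within distance $Ca$ of a fixed real ball. The function $g$ has a bounded holomorphic extension to a complex neighborhood of this ball. For small $a$, \eqref{hol} therefore holds with $\tilde r=r_{h_m}$ and $D=0$.

In Case III, we use that $|\tanh\xi|\le1$ for $|\operatorname{Im}\xi|\le\pi/4$. On this strip $|\tanh'\xi|\le2$, and hence $|\operatorname{Im}\tanh\xi|\le2|\operatorname{Im}\xi|$. Put $2a=\frac\pi4(2W_0)^{1-L}$. By induction over the layers, for $|\operatorname{Im}t|\le2a$ every argument of $\tanh$ in the network stays in the strip. Thus $\|h_m\|\le Ce^{p\kappa m}$ on $U_{2a}$. By Cauchy's estimates, the same bound holds for $\dot h_m$ and $\ddot h_m$ on $U_a$. Let
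\[
\tilde r=G_0(h_m,\dot h_m)\,\ddot h_m-G_1(h_m,\dot h_m).
\]
The second part of \eqref{hol} holds with $D=p\max\{1+\deg G_0,\deg G_1\}$. The first part follows from \eqref{C2}, since $G_0$ has no real zero. If $G_0=1$, then \eqref{C2} is not needed.

\emph{Step 4: conclusion.} Apply Theorem \ref{t1}(ii) with this $a$, with $b=32(D+1)$, and with $n=\lfloor\kappa m/32\rfloor$. This is allowed for large $m$ if $\kappa\le\kappa_0:=\min\{\gamma_0,32c\}$, where $c$ is the constant of that theorem. By \eqref{basic} and \eqref{hol}, $\max_j\|\tilde r(t_j)\|\le C\sqrt m\,e^{-\kappa m/2}$. Hence, with probability at least $1-Ce^{-cm}$,
\[
\|r_{h_m}\|_\infty\le C\sqrt m\,e^{-3\kappa m/8}+Ce^{-\kappa m}\le Ce^{-\kappa m/4}.
\]
The boundary term of the loss is at most $M\lambda_m$. This proves part (ii). \qed

\subsection{Proof of Theorem \ref{t3}}\label{p3}

We reduce the problem to finite dimensions by shooting. For nondegenerate solutions, local stability is classical \cite{keller}. For degenerate ones we use two theorems of {\L}ojasiewicz \cite{loj}.
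\begin{itemize}
\item \emph{Distance inequality.} Let $F$ be real analytic on an open set $\mathcal D\subset\R^d$, with zero set $Z\ne\emptyset$. On each compact subset of $\mathcal D$, $\dist(v,Z)\le C|F(v)|^\theta$ for some $C,\theta>0$.
\item \emph{Curve selection.} Let $F_0\subset\mathcal D$ be defined by finitely many analytic equations and inequalities, and let $v_*\in\mathcal D\setminus F_0$ lie in its closure. Then there is an analytic arc $v:[0,1)\to\mathcal D$ with $v(0)=v_*$ and $v((0,1))\subset F_0$.
\end{itemize}

\begin{lem}\label{lloj}
Under Assumption \ref{as2}, the set $V_*=\{\dot z(0):z\in\cM\}$ is nonempty and compact. If (a) or (b) holds, there are $\theta\in(0,1]$ and $\eta>0$, with $\theta=1$ under (a), such that
\begin{equation}\label{loj}
\dist(v,V_*)\le C\|\Phi(v)-x_T\|^\theta\quad\text{for $v$ in a neighborhood of }V_*,
\end{equation}
and every solution of \eqref{EL} with $S(z)\le S_*+\eta$ belongs to $\cM$.
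\end{lem}
\begin{proof}
A sublevel set of $S$ is uniformly bounded, so the form of $\cL$ shows that it is bounded in $H^1$. Since $S$ is weakly lower semicontinuous on $H^1$, we get $\cM\ne\emptyset$. The function $g$ is affine in $v$, so the solutions of \eqref{EL} in a sublevel set are bounded in $H^2$. They form a compact subset of $C^1$, because the equation and the action pass to $C^1$ limits. In particular, $V_*$ is compact.

Under (a), each $v_*\in V_*$ has a neighborhood on which $\|\Phi(v)-x_T\|\ge c\|v-v_*\|$. Compactness gives \eqref{loj} with $\theta=1$.

Under (b), both $\Phi$ and $\psi(v)=S(z_v)$ are analytic on $\mathcal D$. The first variation formula reads
\[
D\psi(v)=\partial_v\cL(z_v(T),\dot z_v(T))^TD\Phi(v).
\]
So $\psi$ is constant along every analytic arc in $Z=\{\Phi=x_T\}$. By curve selection, no point of $V_*$ lies in the closure of $Z\setminus V_*=\{\Phi=x_T,\ \psi>S_*\}$. Hence $\dist(v,Z)=\dist(v,V_*)$ near $V_*$. The distance inequality for $F=\|\Phi-x_T\|^2$ gives \eqref{loj}, and we may decrease the exponent so that $\theta\le1$.

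If there were no such $\eta$, there would be solutions $z_n\notin\cM$ with $S(z_n)\to S_*$. A subsequence would converge in $C^1$ to an element of $\cM$. For large $n$, \eqref{loj} would then give $\dot z_n(0)\in V_*$. This means $z_n\in\cM$, a contradiction.
\end{proof}

In the next lemma it matters that $\eta$ does not depend on $M$, because our a priori bound on $h_m$ grows with $\beta$.

\begin{lem}\label{lstab}
Let $\theta,\eta$ be as in Lemma \ref{lloj}. For each $M$ there is $C_M$ such that every $h$ with $\|h\|_{C^2}\le M$ and $S(h)\le S_*+\eta$ satisfies
\[
\dist_{H^2}(h,\cM)\le C_M\Loss(h)^{\theta/2}.
\]
\end{lem}
\begin{proof}
Otherwise there are such functions $h_n$ with $\dist_{H^2}(h_n,\cM)>n\,e_n^\theta$, where $e_n=\Loss(h_n)^{1/2}$. The left side is bounded, so $e_n\to0$. Along a subsequence, $h_n\to z$ in $C^1$. The limit solves \eqref{EL} and has $S(z)\le S_*+\eta$. Thus $z\in\cM$, and $v_n=\dot h_n(0)$ tends to $\dot z(0)\in V_*$.

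For large $n$, $z_{v_n}$ exists on $[0,T]$ and is bounded in $C^1$ uniformly in $n$. The initial data of $h_n$ and $z_{v_n}$ differ by at most $Ce_n$, and $\|r_{h_n}\|_{L^2}\le Ce_n$. Gronwall's inequality and the equation give $\|h_n-z_{v_n}\|_{H^2}\le Ce_n$. Since $\|h_n(T)-x_T\|\le Ce_n$, we get $\|\Phi(v_n)-x_T\|\le Ce_n$.

By \eqref{loj}, there is $v_n'\in V_*$ with $\|v_n-v_n'\|\le Ce_n^\theta$. Gronwall's inequality again gives $\|z_{v_n}-z_{v_n'}\|_{H^2}\le Ce_n^\theta$. Hence $\dist_{H^2}(h_n,\cM)\le Ce_n^\theta$, a contradiction.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t3}.}
Carry out the proof of Theorem \ref{t2} with $z\in\cM$, and set
\[
\beta_0=\frac{2K+1}{e^{S_*+\eta/2}-e^{S_*+\eta/4}}.
\]
Fix $\beta\ge\beta_0$, and let $\Delta=\max_{t\in[0,T]}\min_j|t-t_j|$. The Lagrangian is locally Lipschitz. So \eqref{comp} and \eqref{C2} give
\[
|S_m(h)-S(h)|\le C_1\Delta\qquad\text{for }h=h_m\text{ and }h=z_m^*.
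\]
Partition $[0,T]$ into finitely many equal intervals of length at most $\eta/(8C_1)$. With probability at least $1-Ce^{-cm}$, each of them contains a residual point, and then $C_1\Delta\le\eta/8$. For large $m$ we also have $S(z_m^*)\le S_*+\eta/8$. Thus $S_m(z_m^*)\le S_*+\eta/4$, and \eqref{basic} yields
\[
e^{S_m(h_m)}\le e^{S_*+\eta/4}+\frac{2K+1}{\beta}\le e^{S_*+\eta/2}.
\]
Therefore $S(h_m)\le S_*+\eta$, and Lemma \ref{lstab} gives \eqref{path}. The exponential bound follows from Theorem \ref{t2}(ii).

Finally, $\Phi$ is locally Lipschitz. By Rademacher's theorem, the set where it is not differentiable is null, and so is the image of this set. By the area formula, the image of $\{\det D\Phi=0\}$ is null too. For $x_T$ outside these two images, every solution of \eqref{EL} is nondegenerate. \qed

\subsection{Proof of Theorem \ref{t4}}\label{p4}

Let $\Omega=[1/8,3/8]$. All drifts below satisfy $|f-f_0|\le1/100$ and $|f'-f_0'|\le1/100$ on $\R$. Consequently $|ff'|\le1/16$ on $\R$ and $f\le-1/20$ on $\Omega$.

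\begin{lem}\label{lsep}
Let $f,\tilde f$ be two such drifts, with $g=ff'$ and $\tilde g=\tilde f\tilde f'$. For every $h\in C^2[0,1]$,
\[
\max\{\Loss^f(h),\Loss^{\tilde f}(h)\}\ge c\|g-\tilde g\|_{L^2(\Omega)}^2.
\]
\end{lem}
\begin{proof}
Since $|g-\tilde g|\le1$, we may assume that $\Loss^f(h)$ is below a small fixed constant. Then $|h(0)|\le1/8$, $|h(1)-1|\le1/8$ and $\|\ddot h\|_{L^1}\le1/2$. So $|\dot h|\le2$, and the range of $h$ contains $\Omega$. A change of variables gives
\[
\int_\Omega(g-\tilde g)^2dx\le2\int_0^1(g-\tilde g)^2(h(t))\,dt.
\]
The function $(g-\tilde g)(h)$ is the difference of the two residuals, which proves the lemma.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t4}(i).}
We show that a short list of paths contains a near-minimizer for every drift in the family. This counting idea comes from sample compression \cite{floyd}.

Divide $\Omega$ into $N=64m$ equal half-open cells with left endpoints $\xi_i$. Fix $0\ne\varphi\in C_c^\infty(0,1)$, and put $\varphi_i(x)=N^{-s-1}\varphi(4N(x-\xi_i))$. Let $\mathcal F_m$ consist of the drifts
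\[
f_\omega=f_0+\delta'\sum_{i=1}^N\omega_i\frac{\varphi_i}{f_0},\qquad\omega\in\{-1,1\}^N.
\]
For a small $\delta'>0$ independent of $m$, we have $\|f_\omega-f_0\|_{\cC^{s+1}}\le\delta$. The supports of the $\varphi_i$ are disjoint, so the quadratic term in $f_\omega^2$ does not depend on $\omega$. Hence $g_\omega-g_{\omega'}=\delta'\sum_i(\omega_i-\omega_i')\varphi_i'$. If $\omega$ and $\omega'$ differ in at least $N/4$ places, then $\|g_\omega-g_{\omega'}\|_{L^2(\Omega)}^2\ge cm^{-2s}$.

By Lemma \ref{lsep}, there is $c_1>0$ such that, for each $h$, the set
\[
\mathcal G(h)=\{\omega:\Loss^{f_\omega}(h)<c_1m^{-2s}\}
\]
lies in a Hamming ball of radius $N/4$. By Hoeffding's inequality, $|\mathcal G(h)|\le2^Ne^{-N/8}=2^Ne^{-8m}$.

Let $B(h)$ be the set of cells that contain one of the states $h(t_j)$. Then $|B(h)|\le m$, and $J^{f_\omega}(h)$ depends on $\omega$ only through its restriction to $B(h)$. For each $B$ that occurs and each $\pi\in\{-1,1\}^B$, all functionals $J^{f_\omega}$ with $\omega|_B=\pi$ therefore agree on $\{h\in\cH:B(h)=B\}$. Choose a $\tau$-minimizer $h_{B,\pi}$ of this common functional over that set.

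These finitely many sets partition $\cH$. So for each $\omega$, one of the paths $h_{B,\omega|_B}$ is a $\tau$-minimizer of $J^{f_\omega}$ over all of $\cH$. The number of chosen paths is at most
\[
2^m\sum_{j\le m}\binom Nj\le(2eN/m)^m=(128e)^m\le e^{6m}.
\]
The union of the sets $\mathcal G(h_{B,\pi})$ thus contains at most a fraction $e^{-2m}$ of all $\omega$. Every other $\omega$ has a $\tau$-minimizer with loss at least $c_1m^{-2s}$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t4}(ii).}
Analytic perturbations cannot have disjoint supports. We use instead a descent argument in the spirit of Ekeland's variational principle \cite{ekeland}.

Let $n=\lceil2e^{\Lambda m}\rceil$. Starting from $f_0$, we define $f_1,\dots,f_n$ recursively, and write $V_l=\inf J^{f_l}$. Given $f_l$, choose a $(\tau/2)$-minimizer $h_l$ of $J^{f_l}$. Put $\Xi_l=\{0,\frac18,1,h_l(t_1),\dots,h_l(t_m)\}$ and
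\[
f_{l+1}=f_l+\frac\delta n\phi_l,\qquad\phi_l(x)=\prod_{\xi\in\Xi_l}\Big(\frac{\sin(x-\xi)}{2}\Big)^{\nu+1}.
\]
On $\{|\operatorname{Im}x|\le1\}$ we have $|\phi_l|\le1$, and so $|f_l-f_0|\le\delta$ for all $l\le n$. Cauchy's estimate gives $|f_l'-f_0'|\le\delta$ on $\R$.

The derivatives of $\phi_l$ up to order $\nu$ vanish at the states $h_l(t_j)$. Hence
\[
J^{f_{l+1}}(h_l)=J^{f_l}(h_l)\le V_l+\tau/2.
\]
If $h_l$ is not a $\tau$-minimizer of $J^{f_{l+1}}$, then $V_{l+1}<V_l-\tau/2$. This cannot happen for all $l<n$, since it would give $0\le V_n<V_0-n\tau/2\le0$. So for some $l$, the path $h_l$ is a $\tau$-minimizer for both $f_l$ and $f_{l+1}$.

It remains to separate these two drifts. The mean of $\log|\sin(x-\xi)|$ over $x\in\Omega$ is bounded below uniformly in $\xi\in\R$. Thus $\max_\Omega|\phi_l|\ge e^{-Cm}$. The function $f_{l+1}^2-f_l^2$ vanishes at $1/8$ and has derivative $2(g_{l+1}-g_l)$, where $g_l=f_lf_l'$. Since $|\Omega|=1/4$,
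\[
\|g_{l+1}-g_l\|_{L^2(\Omega)}\ge\max_\Omega|f_{l+1}^2-f_l^2|\ge\frac{\delta}{10n}\max_\Omega|\phi_l|\ge e^{-Cm}.
\]
By Lemma \ref{lsep}, $h_l$ has loss at least $e^{-Cm}$ for one of the two drifts. \qed

\section{Coercivity of the action}\label{pB}

We prove that \eqref{coer} implies the boundedness required in Assumption \ref{as2}. Let $z$ be admissible, and put $w=\dot z-f(z)$. Then
\[
\|w\|^2\ge2z\cdot w-\|z\|^2=\frac{d}{dt}\|z\|^2-\big(2z\cdot f(z)+\|z\|^2\big).
\]
With the second condition in \eqref{coer}, this gives
\[
2\sigma^2S(z)\ge(1-\vartheta)\int_0^T\|w\|^2dt+\vartheta\big(\|x_T\|^2-\|x_0\|^2\big)-CT.
\]
So $w$ is bounded in $L^2$ on each sublevel set of $S$. The first condition in \eqref{coer} gives $\frac{d}{dt}\|z\|^2\le C(1+\|z\|^2)+\|w\|^2$. By Gronwall's inequality, $z$ is uniformly bounded on that set.

\end{document}
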